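\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[A square-root geometric bound for the 2-D spin glass]{A square-root geometric bound for the Gibbs sampler of the 2-D Ising spin glass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the convergence rate of the Gibbs sampler for the zero-field Edwards--Anderson spin glass on an $n\times n$ square, with free, periodic or nonrandom fixed boundary condition. The couplings are i.i.d.\ with a finite fourth moment, and their law is symmetric or, more generally, at total variation distance less than $1/2$ from its reflection. With probability tending to one, the mixing time is at most $\exp\{C(1+\sqrt n/T)\log^3n\}$ at every temperature $T$, and all energy barriers are at most $C\sqrt n\log^3n$. The classical canonical paths give an exponent of order $n/T$. The result follows from a deterministic inequality for graphs of bounded degree on the sphere or the torus. It bounds the relaxation time in terms of the largest coupling and the free energy needed to change the frustration of at most two faces.
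\end{abstract}
\maketitle

\section*{Introduction}

The Edwards--Anderson spin glass is the Ising model with random couplings of both signs. On the square $\Lambda=\{1,\dots,n\}^2$, at temperature $T>0$ and without external field, its distribution is
\begin{equation}\label{model}
\pi(x)=\frac1{Z_T}\,e^{-H(x)/T},\qquad H(x)=-\sum_{e=vw}J_e\,x_vx_w,\qquad x\in\chi=\{-1,1\}^\Lambda .
\end{equation}
The sum runs over nearest neighbors, and the $J_e$ are independent with a common law $\mu$. The standard choices are uniform signs and centered Gaussians. The boundary condition may be free, periodic or fixed. In the last case the sum includes the edges leaving $\Lambda$, and the outside spins are prescribed in advance.

The Gibbs sampler picks a uniform site and redraws its spin from $\pi$, conditionally on the other spins. Its transition matrix $P$ is reversible, with eigenvalues $1=\beta_0>\beta_1\ge\dots\ge\beta_{|\chi|-1}$. These control the distance to equilibrium.

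\begin{theo}[Diaconis and Stroock \cite{DS}]\label{thDS}
Let $P$ be irreducible and reversible with respect to $\pi$, and put $\beta^*=\max\{\beta_1,|\beta_{|\chi|-1}|\}$. For every state $x$ and every $k\ge1$,
\[
4\,\|P^k(x,\cdot)-\pi\|_{var}^2\le\frac{1-\pi(x)}{\pi(x)}\,(\beta^*)^{2k}.
\]
\end{theo}

The geometric method of \cite{JS,DS} bounds $\beta_1$ by joining all pairs of states by paths which overload no transition. Ingrassia \cite{Ing} applied it to the Gibbs sampler, and Shiu and Chen \cite{SC} to the Ising chain. For the ferromagnet $J_e\equiv1$ on the free square, Franke and Helali \cite{FH} update the sites row by row and obtain
\begin{equation}\label{FHbound}
\beta_1\le1-n^{-4}\exp\big\{-\tfrac2T(2n+1)\big\}.
\end{equation}
The exponent is proportional to the length of a row. The same paths give an exponent of order $n/T$ for arbitrary bounded couplings (see \cite{Mar,BKMP}), and for the ferromagnet at low temperature this order is correct (see \cite{Mar,CGMS}).

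Row-by-row paths take no account of the signs of the couplings. Is their exponent also of the right order for a spin glass? At high temperature much better bounds follow from spatial mixing (see \cite{GZ,CMM}). At low temperature we know of no earlier bound with an exponent $o(n)$. The corresponding question in physics concerns the exponent $\psi$ for which energy barriers on scale $n$ grow like $n^\psi$. Fisher and Huse \cite{FiHu} gave the bound $\psi\le1$ in dimension two.

We show that the exponent $n$ can be replaced by $\sqrt n$, up to logarithms, at all temperatures. Let $\check\mu$ be the law of $-J_e$. Our assumption is
\begin{equation}\label{hyp}
\E J_e^4<\infty\qquad\text{and}\qquad\|\mu-\check\mu\|_{var}=\sup_A|\mu(A)-\check\mu(A)|<\tfrac12 .
\end{equation}
It covers centered Gaussian couplings, and $\pm1$ couplings with $\frac14<\Prob(J_e=-1)<\frac34$. Under \eqref{hyp}, with probability tending to one,
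\[
\beta^*\le1-\exp\Big\{-C\Big(1+\frac{\sqrt n}T\Big)\log^3n\Big\}\qquad\text{for all }T>0 .
\]

The paths behind this bound do not sweep the lattice with a straight front. We draw one auxiliary configuration for each face of the lattice, and let the front follow curves along which the current bonds disagree with those of an auxiliary configuration. Bonds can be exchanged along such a curve without changing the total energy. Only the endpoints of the curve have a cost, whatever its length and shape. A combinatorial lemma shows that $O(\log^2n)$ curves suffice at any time.

Section 1 constructs the paths and states the results. The deterministic inequality is Theorem \ref{thdet}, and the spin glass bound is Theorem \ref{thEA}. Section 2 compares them with earlier work, Section 3 concludes, and Section 4 contains the proofs.

\section{Main result}

\subsection{Selection of paths}

We work in the following setting. Let $G$ be a finite connected graph without loops, drawn on the sphere or the torus so that every face is a disc. Multiple edges are allowed. At most one vertex, called $o$, is frozen to the value $+1$. The other $N\ge2$ vertices are the \emph{sites}, and they have degree at most $D$. The couplings are arbitrary real numbers, $\|J\|=\max_e|J_e|$, and $\pi$ is defined as in \eqref{model}.

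All three boundary conditions on $\Lambda$ fit this setting with $D=4$. For a fixed boundary condition, merge the outside sites into $o$ and absorb their spins into the adjacent couplings.

We identify each edge with its dual edge, so that a set of edges is also a subgraph of the dual graph, whose vertices are the faces. A face is \emph{odd} for an edge set $S$ if it has odd degree in this subgraph. Let $Z(S)$ be the partition function after $J_e$ has been replaced by $-J_e$ for all $e\in S$. This replacement changes the frustration of exactly the odd faces. Our bound depends on the quantity
\begin{equation}\label{defV}
V=\max\Big\{\Big|\log\frac{Z(S)}{Z(\emptyset)}\Big|\ :\ S\text{ has at most two odd faces}\Big\}.
\end{equation}

\emph{Triangulation.} Divide each face with more than three sides into triangles by a zigzag of new edges with coupling zero. Some of these may be loops. Each corner receives at most two new edge ends, so the sites now have degree at most $3D$. Neither $\pi$ nor $P$ changes. Also $V$ does not increase, because an old face is odd exactly when it contains an odd number of odd new faces.

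From now on, except in Proposition \ref{propV} and its proof, $G$ denotes this enlarged graph. It has $M\le2DN$ faces, and \emph{its dual has degree at most three}. In particular, an edge set without odd faces is a union of vertex-disjoint dual cycles, where cycles of length one or two are allowed.

\emph{Cuts and classes.} We write $+$ for symmetric difference. For a set $U$ of sites, the \emph{cut} $\partial U$ is the set of edges with exactly one endpoint in $U$, and $x^U$ is $x$ with the spins in $U$ reversed. A cut has no odd face. Put $\partial x=\partial\{v:x_v=-1\}$. Then $\partial(x^U)=\partial x+\partial U$, and $\partial x$ determines $x$ up to at most two choices.

The \emph{class} of $S$ is $[S]=\{S+\partial x:x\in\chi\}$. The edge sets with given odd faces form one class on the sphere and four classes on the torus. Define
\[
W(\eta)=\exp\Big\{\frac1T\sum_{e\notin\eta}J_e-\frac1T\sum_{e\in\eta}J_e\Big\},\qquad Y(S)=\sum_{\eta\in[S]}W(\eta).
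\]
Then $\pi(x)=W(\partial x)/Z(\emptyset)$. We have $Z=Y$ if there is a frozen vertex, and $Z=2Y$ otherwise. We will use the exchange identity
\begin{equation}\label{swap}
W(\eta+A)\,W(\eta'+A)=W(\eta)\,W(\eta')\qquad\text{whenever }A\subset\eta+\eta' .
\end{equation}

\emph{Two combinatorial lemmas.} The first one turns an arbitrary family of paths into a forest of small depth.

\begin{lem}\label{forest}
In a graph with $M$ vertices, let $R_0$ be a nonempty set of vertices. For each $u\notin R_0$, let $\lambda_u$ be a self-avoiding path from $u$ to a vertex of $R_0$. For $R\supset R_0$ and $u\notin R$, call the set of vertices that $\lambda_u$ visits before it first enters $R$ the $R$-stub of $u$.

There are sets $R_0\subset R_1\subset\dots\subset R_q$, with $q\le32\log M+2$, such that $R_q$ contains all vertices and each $R_{j+1}\setminus R_j$ is a disjoint union of $R_j$-stubs.
\end{lem}

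The second one provides the order in which spins will be reversed.

\begin{lem}\label{sweep}
Let $U$ be a set of sites such that $\partial U$ consists of at most two dual cycles. Fix a face $\rho$ and, for each face $u\ne\rho$, a self-avoiding dual path $\lambda_u$ from $u$ to $\rho$. The sites can be ordered so that the following holds for $0\le t\le N$.

Let $U_t$ be the intersection of $U$ with the first $t$ sites. Then $\partial U_t$ is the edge-disjoint union of a set $B$ of at most $C\log N$ edges and of at most $C\log^2N$ \emph{arcs}. Each arc is a self-avoiding subpath of $\partial U$ or of one of the $\lambda_u$. The constant $C$ depends only on $D$.
\end{lem}

\emph{The paths.} Let $x,y\in\chi$ differ exactly on the set $\Delta$. We first write
\begin{equation}\label{decomp}
\Delta=U^1+\dots+U^s,\qquad s\le M+1,
\end{equation}
where each $\partial U^i$ consists of at most two of the cycles of $\partial\Delta$.

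On the sphere, every cycle of $\partial\Delta$ is a cut and gives one set $U^i$. On the torus, the cycles which are not cuts are disjoint noncontractible curves, so any two of them together form a cut. We group them in pairs. None is left over, since $\partial\Delta$ is a cut. In both cases the sum of the sets obtained has the same cut as $\Delta$. If this sum is the complement of $\Delta$, which can happen only without a frozen vertex, we add the set of all sites as a last term. We fix one decomposition \eqref{decomp} for each $\Delta$.

Next, fix a face $\rho$. For each face $u\ne\rho$, fix an edge set $S_u$ whose odd faces are $u$ and $\rho$. Draw independent \emph{replicas} $\eta_u\in[S_u]$ with probabilities $W(\eta_u)/Y(S_u)$.

The random path $\gamma_{xy}$ has $s$ stages. Stage $i$ starts at $x'=x^{U^1+\dots+U^{i-1}}$ and reverses $U=U^i$. The set $\partial x'+\eta_u$ has exactly the odd faces $u$ and $\rho$, so it contains a self-avoiding path $\lambda_u$ from $u$ to $\rho$. We apply Lemma \ref{sweep} to these paths, making all choices by a fixed rule, and visit
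\[
z_{i,t}=(x')^{U_t},\qquad t=0,1,\dots,N.
\]
Consecutive states differ in at most one site, and the last stage ends at $y$.

\subsection{Geometric bound for the second largest eigenvalue}

Exchanging arcs with a replica creates new odd faces. The next lemma controls their cost.

\begin{lem}\label{many}
If $S$ has at most $2k$ odd faces, where $k\ge1$, then $Y(S)\le(4Me^V)^k\,Y(\emptyset)$.
\end{lem}

The central estimate says that the paths overload no state.

\begin{prop}\label{load}
Let $x$ and $y$ be drawn from $\pi$, independently of each other and of the replicas. For all $i$, $t$ and $z\in\chi$,
\[
\Prob(i\le s,\ z_{i,t}=z)\le\Xi\,\pi(z),\qquad
\Xi=\exp\Big\{C(V+\log N)\log^2N+\frac{C\|J\|}T\log N\Big\},
\]
where $C$ depends only on $D$.
\end{prop}

\begin{theo}\label{thdet}
Consider the zero-field Ising model on a graph on the sphere or the torus as in Section 1.1, with $N$ sites of degree at most $D$. For all real couplings and all $T>0$, the Gibbs sampler satisfies
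\[
\beta_1\le1-\exp\Big\{-C(V+\log N)\log^2N-\frac{C\|J\|}T\log N\Big\},
\]
where $V$ is given by \eqref{defV} and $C$ depends only on $D$.
\end{theo}

For a ferromagnet at low temperature, $V$ is of order $n$. For a spin glass it is much smaller.

\begin{prop}\label{propV}
Assume \eqref{hyp}, and give $\Lambda$ a free, periodic or nonrandom fixed boundary condition. There is a constant $C=C(\mu)$ such that, with probability tending to one as $n\to\infty$,
\[
\|J\|\le\sqrt n\qquad\text{and}\qquad V\le C+\frac{C\sqrt n\log n}T\quad\text{for all }T>0 .
\]
\end{prop}

Inserting this into Theorem \ref{thdet}, with $N=n^2$ and $D=4$, gives the main result.

\begin{theo}\label{thEA}
Assume \eqref{hyp}, and give $\Lambda$ a free, periodic or nonrandom fixed boundary condition. There is a constant $C=C(\mu)$ such that, with probability tending to one as $n\to\infty$, the Gibbs sampler for the spin glass \eqref{model} satisfies
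\[
\beta_1\le1-\exp\Big\{-C\Big(1+\frac{\sqrt n}T\Big)\log^3n\Big\}\qquad\text{for all }T>0 .
\]
\end{theo}

The three lemmas, the two propositions and Theorem \ref{thdet} are proved in Section 4.

\subsection{Bounds for the mixing time and the energy barriers}

\begin{cor}\label{cormix}
Under the assumptions of Theorem \ref{thEA}, the following holds with probability tending to one, for some $C=C(\mu)$ and all $T,a>0$. The bound of Theorem \ref{thEA} is valid for $\beta^*$, and
\[
\max_x\|P^k(x,\cdot)-\pi\|_{var}\le e^{-a}\qquad\text{for }k\ge(1+a)\exp\Big\{C\Big(1+\frac{\sqrt n}T\Big)\log^3n\Big\}.
\]
\end{cor}

\begin{proof}
The matrix $P$ is an average of orthogonal projections in $L^2(\pi)$. Its eigenvalues are therefore nonnegative, and $\beta^*=\beta_1$. When $\|J\|\le\sqrt n$, we have $\log(1/\pi(x))\le Cn^2(1+\sqrt n/T)$ for every $x$. Now apply Theorem \ref{thDS} and enlarge $C$.
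\end{proof}

\begin{cor}\label{corbar}
Under the assumptions of Theorem \ref{thEA}, the following holds with probability tending to one, for some $C=C(\mu)$. Every configuration $x$ can be joined to every ground state by single spin flips along which the energy never exceeds
\[
H(x)+C\sqrt n\log^3n .
\]
\end{cor}

\begin{proof}
Let $A$ be the set of states that can be reached from $x$ without exceeding the energy $H(x)+b$, where $b>0$. Suppose that some ground state is not in $A$. Then $\pi(A)\pi(A^c)\ge2^{-N}\pi(x)$. Every state outside $A$ and adjacent to it has probability at most $\pi(x)e^{-b/T}$, so the stationary flow out of $A$ is at most $2^N\pi(x)e^{-b/T}$. Using the indicator of $A$ as a test function gives $1-\beta_1\le4^Ne^{-b/T}$. Let $T\to0$ in Theorem \ref{thEA} to obtain $b\le C\sqrt n\log^3n$. For any larger $b$, all ground states belong to $A$.
\end{proof}

\section{Comparison}

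\emph{Earlier geometric bounds.} For $\pm1$ couplings, the row-by-row paths behind \eqref{FHbound} give an exponent of order $n/T$. Theorem \ref{thEA} improves this exponent by a factor $n^{1/2-o(1)}$ at each fixed temperature.

The bounds of Holley and Stroock \cite{HS} and of Ingrassia \cite{Ing} are expressed through the largest energy barrier. At fixed $T$ they lose a factor exponential in $n^2$. Thus Theorem \ref{thEA} would not follow from them even if Corollary \ref{corbar} were known.

\emph{Slowly mixing models.} For bounded couplings on $\Lambda$ we always have $V\le Cn/T$, since each class with at most two odd faces contains a set of $O(n)$ edges. The free ferromagnet at low temperature has $1-\beta_1\le e^{-cn}$ (see \cite{CGMS}). Hence the dependence on $V$ in Theorem \ref{thdet} is optimal up to logarithmic factors, and Theorem \ref{thEA} needs some restriction on the bias of $\mu$.

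Gillman and Randall \cite{GR} prove slow convergence for certain couplings with well-separated frustration. In the other direction, Ganguly and Gheissari \cite{GG} prove polynomial mixing for the ferromagnet with plus boundary condition. Their argument uses monotonicity, which is not available for spin glasses.

\emph{The barrier exponent.} Computations on small samples suggested that the bound $\psi\le1$ of \cite{FiHu} is attained (see \cite{GCB}). Later numerical work gave $0.25<\psi<0.54$ (see \cite{AHM}). For the barriers of an $n\times n$ sample, Corollary \ref{corbar} proves $\psi\le1/2$.

\begin{rem}
The power $1/2$ cannot be lowered for the whole class \eqref{hyp}, although for a simple reason. Take free boundary condition and a symmetric law with $\Prob(|J_e|>t)\sim t^{-4}(\log t)^{-2}$. With probability tending to one, some site $v$ has one coupling of modulus at least $\sqrt n/\log n$, while its other three are bounded by a constant. The test function $x_v$ then gives $1-\beta_1\le4\exp\{-\sqrt n/(T\log n)\}$.
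\end{rem}

\begin{rem}\label{remV}
For $\pm1$ or Gaussian couplings we do not expect $1/2$ to be optimal. Numerically, the energy of a domain wall does not grow with $n$ in these models (see \cite{KW}). This suggests that $V$ is bounded by a power of $\log n$. We do not prove such a bound. By Theorem \ref{thdet}, this equilibrium estimate would imply a quasi-polynomial mixing time.
\end{rem}

\emph{Origin of the tools.} Exchanging edges along the paths and cycles of a symmetric difference is the encoding method of Jerrum and Sinclair \cite{JS,JS2}, and Lemma \ref{many} is a standard argument of that kind. The exchange between two spin glass replicas also underlies the algorithm of Houdayer \cite{Hou}. Random canonical paths are due to Sinclair \cite{Sin}. The logarithmic cutwidth of trees was used for the Gibbs sampler in \cite{BKMP}.

The proof of Lemma \ref{forest} adapts the independent set algorithm of Luby \cite{Luby}, with the edge count of M\'etivier et al.\ \cite{MRSZ}. Proposition \ref{propV} is a version of the known square-root bound on free energy differences between gauge-related boundary conditions (see \cite{FiHu,NS}). The new step is the use of many replicas, organized by Lemma \ref{sweep}, to carry out these nonlocal exchanges by single spin flips.

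\section{Conclusion}

For zero-field Ising models of bounded degree on the sphere or the torus, the relaxation time of the Gibbs sampler is controlled by the largest coupling and the equilibrium quantity $V$. For the two-dimensional spin glass under \eqref{hyp}, this lowers the exponent in the geometric bound from $n$ to $n^{1/2+o(1)}$ at every fixed temperature. The proof relies on domain walls being curves, so it does not cover a bulk external field or dimension three. The natural next question is the estimate of $V$ described in Remark \ref{remV}.

\section{Proof of the main result}

In Sections 4.1 to 4.5, constants $C$ depend only on $D$.

\subsection{Proof of Lemma \ref{forest}}

Suppose that $R_j$ has been constructed. Form a simple graph $I_j$ on the vertices outside $R_j$, joining two of them when their $R_j$-stubs intersect. Let $m_j$ be its number of edges. If $m_j=0$, all stubs are disjoint. We then add all of them and stop.

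Otherwise, put the vertices of $I_j$ in a uniformly random order, and select those that precede all their neighbors. The selected stubs are disjoint. Let $R_{j+1}$ be the union of $R_j$ and these stubs. Stubs can only shrink, so $I_{j+1}$ is a subgraph of $I_j$. We estimate how many edges disappear.

Let $u$ have degree $d_u\ge1$ in $I_j$. List its neighbors $v_1,\dots,v_{d_u}$ in the order in which $\lambda_u$ first meets their stubs, breaking ties arbitrarily. If $v_l$ is selected, then either $u\in R_{j+1}$ or the new stub of $u$ ends before this first meeting with the stub of $v_l$. In both cases the $d_u-l+1$ edges from $u$ to $v_l,\dots,v_{d_u}$ disappear.

Let $E_{u,l}$ be the event that $v_l$ comes first among all vertices adjacent to $u$ or to $v_l$. On this event $v_l$ is selected. For fixed $u$ these events are disjoint, and $\Prob(E_{u,l})\ge1/(d_u+d_{v_l})$. Let $k_u$ be the number of neighbors of $u$ of degree at most $d_u$. The expected number of edges at $u$ that disappear is at least
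\[
\frac{1+2+\dots+k_u}{2d_u}\ge\frac{k_u^2}{4d_u}.
\]
We have $\sum_uk_u\ge m_j$ and $\sum_ud_u=2m_j$. By the Cauchy--Schwarz inequality,
\[
\sum_{u:\,d_u\ge1}\frac{k_u^2}{4d_u}\ge\frac{m_j}8 .
\]
Each edge is counted at most twice. Hence some order gives $m_{j+1}\le\frac{15}{16}m_j$, and we use that order. Since $m_0\le M^2$, we have $m_j=0$ as soon as $j>32\log M$. \qed

\subsection{Proof of Lemma \ref{sweep}}

\emph{Step 1: a dual forest.} Let $R_0$ consist of $\rho$ and the faces on the cycles of $\partial U$. Apply Lemma \ref{forest} in the dual graph. Each stub used in the construction, together with the next edge of its path, forms an initial segment of some $\lambda_u$. Call these segments \emph{branches}. Delete one edge from each cycle of $\partial U$, and call the resulting paths branches as well.

A branch added in round $j+1$ is a path of new vertices, attached to $R_j$ by a single edge. Therefore the branches are edge-disjoint. Together with the vertex $\rho$, they form a spanning forest $F$ of the dual graph with at most three components. Choose a root in $R_0$ for each component. The path in $F$ from any face to its root uses at most one branch from each round and at most one branch from $\partial U$. It is thus a union of at most $q+1$ subpaths of branches.

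\emph{Step 2: the order.} Let $G'$ be obtained from $G$ by deleting the edges of $F$. A nonempty cut contains a dual cycle, so it cannot be contained in $F$. Hence $G'$ is connected. If $G$ has $n_0$ vertices and $n_1$ edges, Euler's formula gives $n_1-M\le n_0$. Since $F$ has at least $M-3$ edges, $G'$ has at most $n_0+3$. So $G'$ is a spanning tree with at most four additional edges.

Remove these additional edges, and remove $o$ if it is present. What remains is a forest on the $N$ sites, of degree at most $3D$. List its components one after another. Within a component, list first a vertex whose removal leaves pieces of at most half the size, and then list these pieces recursively, one after another. By induction, at most $3D\log_2N$ edges of this forest join an initial segment of the list to its complement.

\emph{Step 3: the cuts.} Put $B=\partial U_t\setminus F$. An edge of $\partial U_t$ either belongs to $\partial U$, or joins one of the first $t$ sites to a later site. At most two edges of $\partial U$ lie outside $F$. Therefore
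\[
|B|\le3D\log_2N+6 .
\]
Let $K$ be the sum, modulo two, of the paths in $F$ from the $2|B|$ dual endpoints of the edges of $B$ to their roots. The set $\partial U_t+B+K$ is contained in $F$, and only roots can be odd for it. Each component of $F$ has a single root, while a nonempty subgraph of a tree has at least two leaves. Thus this set is empty, that is, $\partial U_t\setminus B=K$.

By Step 1, $K$ is a sum of at most $2|B|(q+1)$ subpaths of branches. A sum of $p$ subpaths of one path is a disjoint union of at most $p$ subpaths. Hence $K$ is an edge-disjoint union of at most $2|B|(q+1)\le C\log^2N$ arcs. \qed

\subsection{Proof of Lemma \ref{many}}

If $S$ has at most two odd faces, the claim follows from \eqref{defV}. We use induction on the number of odd faces. Suppose that $S$ has $2k\ge4$ of them, and fix one, say $u$.

For $\eta\in[S]$ and $\eta'\in[\emptyset]$, the set $\eta+\eta'$ has the same odd faces as $S$. It therefore contains a path $\lambda$ from $u$ to another of these faces. Choose $\lambda$ as a function of $\eta+\eta'$ alone. The map $(\eta,\eta')\mapsto(\eta+\lambda,\eta'+\lambda)$ preserves the sum $\eta+\eta'$, so it is injective. By \eqref{swap} it also preserves the product of the weights.

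The image of $(\eta,\eta')$ lies in $[S+\lambda]\times[\lambda]$. There are at most $4M$ possible classes $[\lambda]$, and $S+\lambda$ has $2k-2$ odd faces. Consequently
\[
Y(S)Y(\emptyset)\le\sum_{[\lambda]}Y(S+\lambda)Y(\lambda)\le4M\,(4Me^V)^{k-1}\,e^V\,Y(\emptyset)^2 .
\]
This proves the lemma. \qed

\subsection{Proof of Proposition \ref{load}}

Fix $i$, $t$ and $z$.

\emph{Step 1: the law at the start of the stage.} On the event $\{i\le s\}$, let $x'$ and $y'$ be obtained from $x$ and $y$ by reversing $U^1+\dots+U^{i-1}$. They again differ exactly on $\Delta$, so the map $(x,y)\mapsto(x',y')$ is an involution. The cut of the reversed set is contained in $\partial\Delta=\partial x+\partial y$. By \eqref{swap}, $\pi(x')\pi(y')=\pi(x)\pi(y)$.

We regard $y'$ as one more replica, by setting $\eta_\rho=\partial y'$ and $S_\rho=\emptyset$. Each outcome $(x',y',(\eta_u)_{u\ne\rho})$ then has probability at most
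\begin{equation}\label{outcome}
\frac{W(\partial x')}{Z(\emptyset)}\prod_u\frac{W(\eta_u)}{Y(S_u)},
\end{equation}
where the product runs over all faces. We must sum \eqref{outcome} over the outcomes with $z_{i,t}=z$.

\emph{Step 2: the exchange.} Decompose $\partial U_t$ as in Lemma \ref{sweep}. Give each arc an \emph{owner}: the face $u$ if the arc was taken from $\lambda_u$, and $\rho$ if it was taken from $\partial U$. Let $A_u$ be the union of the arcs owned by $u$, and let $k_u$ be their number. The sets $A_u$ and $B$ are pairwise disjoint, and
\[
A_u\subset\partial x'+\eta_u,\qquad\partial z=\partial x'+B+\sum_uA_u,\qquad\sum_uk_u\le C\log^2N .
\]
Put $\tilde\eta_u=\eta_u+A_u$. Applying \eqref{swap} once for each owner gives
\begin{equation}\label{weights}
W(\partial x')\prod_uW(\eta_u)=W(\partial z+B)\prod_uW(\tilde\eta_u)
\le e^{2|B|\|J\|/T}\,W(\partial z)\prod_uW(\tilde\eta_u).
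\end{equation}

\emph{Step 3: decoding.} The \emph{record} of an outcome consists of the set $B$ and of the following data for each arc: its owner, its first edge with its direction, its length, and its class. There are at most $M\cdot3M\cdot M\cdot4M^2$ possibilities for each arc. The number of records is therefore at most $\exp(C\log^3N)$.

We claim that $z$, the record and the family $(\tilde\eta_u)$ determine all the arcs. Let $p$ be an interior vertex of an arc owned by $u$. Then $p$ is not odd for $\partial x'+\eta_u$. Indeed, for $u=\rho$ this set has no odd faces, and for $u\ne\rho$ its odd faces are the two ends of $\lambda_u$. Also $p$ is not odd for $\partial U_t$.

Both sets contain the two edges of the arc at $p$. As the dual degree is at most three, neither contains any other edge at $p$. In particular $\partial U_t+A_u$ has no edge at $p$. It follows that the known set
\[
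\partial z+\tilde\eta_u=(\partial x'+\eta_u)+(\partial U_t+A_u)
\]
contains exactly two edges at $p$, namely those of the arc. We can thus trace the arc in this set, starting from its first edge and stopping at its recorded length. This proves the claim.

From the arcs and $B$ we recover $\partial x'$ and all the $\eta_u$, including $\partial y'$. Hence at most four outcomes with $z_{i,t}=z$ share the same record and the same family $(\tilde\eta_u)$.

\emph{Step 4: summation.} Fix a record. It determines, for every $u$, the class $[S_u+A_u]$, which contains $\tilde\eta_u$. By \eqref{outcome}, \eqref{weights} and Step 3, the outcomes with this record and with $z_{i,t}=z$ have total probability at most
\[
4\,e^{2|B|\|J\|/T}\,\pi(z)\prod_u\frac{Y(S_u+A_u)}{Y(S_u)} .
\]
A factor with $k_u=0$ equals one. If $k_u\ge1$, then $S_u+A_u$ has at most $2k_u+2$ odd faces, and $Y(S_u)\ge e^{-V}Y(\emptyset)$. Lemma \ref{many} bounds the corresponding factor by
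\[
(4Me^V)^{k_u+1}e^V\le(4Me^V)^{3k_u}.
\]
The product is therefore at most $\exp\{C(V+\log N)\log^2N\}$. Using $|B|\le C\log N$ and summing over the records completes the proof. \qed

\subsection{Proof of Theorem \ref{thdet}}

Write $z^v$ for $z^{\{v\}}$. Recall that $1-\beta_1$ is the infimum of $\mathcal E(f)/\Var_\pi(f)$ over nonconstant $f$, where
\[
\mathcal E(f)=\frac12\sum_{z,v}\pi(z)P(z,z^v)\big(f(z^v)-f(z)\big)^2 .
\]
The path $\gamma_{xy}$ has at most $L=(M+1)N$ steps. The Cauchy--Schwarz inequality and Proposition \ref{load} give
\begin{align*}
\Var_\pi(f)=\frac12\,\E\big(f(x)-f(y)\big)^2
&\le\frac L2\sum_{i=1}^{M+1}\sum_{t=0}^{N-1}\E\Big[\big(f(z_{i,t+1})-f(z_{i,t})\big)^2;\ i\le s\Big]\\
&\le\frac{L^2\,\Xi}2\sum_{z,v}\pi(z)\big(f(z^v)-f(z)\big)^2 .
\end{align*}
Since $P(z,z^v)\ge(2N)^{-1}e^{-2D\|J\|/T}$, we obtain
\[
\frac1{1-\beta_1}\le2NL^2\,e^{2D\|J\|/T}\,\Xi .
\]
The factor in front of $\Xi$ is absorbed by enlarging $C$. \qed

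\subsection{Proof of Proposition \ref{propV}}

Here we use the original lattice, without added edges, and constants depend only on $\mu$. The unit squares of $\Lambda$ form an $(n-1)\times(n-1)$ grid in the dual graph. For each of the three boundary conditions, every face is within distance two of this grid.

\emph{Step 1: neutral edges.} The measure $\mu\wedge\check\mu$ is symmetric, and by \eqref{hyp} its mass $p$ exceeds $1/2$. We may therefore generate the couplings as follows. Declare each edge \emph{neutral} with probability $p$, independently. Draw its coupling from $(\mu\wedge\check\mu)/p$ if it is neutral, and from the normalized remainder of $\mu$ otherwise. Let $\mathcal F$ be generated by the set of neutral edges, all the moduli $|J_e|$, and the couplings of the other edges. Given $\mathcal F$, the signs of the neutral couplings may be taken independent and uniform.

Let $h=\lceil A\log n\rceil$. Divide the dual grid into horizontal strips of between $h$ and $2h$ rows, and likewise into vertical strips. If the constant $A$ is large, the following three $\mathcal F$-measurable events have probability tending to one.
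\begin{itemize}
\item[(a)] Every strip contains a dual path of neutral edges crossing it lengthwise.
\item[(b)] $\|J\|\le\sqrt n$.
\item[(c)] The sum of $J_e^2$ over the edges of any one strip is at most $Cn\log n$.
\end{itemize}

If (a) fails for a strip, then the strip is traversed by a primal path of at least $h$ edges which are not neutral. Bond percolation on $\mathbb Z^2$ with parameter $1-p<1/2$ has exponentially decaying connection probabilities (see \cite[Chapters 5 and 11]{Gri}). The failure probability is thus at most $Cne^{-ch}$ for each strip. For (b), note that $n^2\,\Prob(J_e^4>n^2)\to0$. For (c), Chebyshev's inequality bounds the failure probability for one strip by $C/(nh)$, and there are at most $Cn/h$ strips. From now on we assume (a), (b) and (c).

\emph{Step 2: representatives of the classes.} Choose one neutral crossing in each strip. Every face is within distance $2h+2$ of a horizontal crossing and of a vertical crossing. Every horizontal crossing meets every vertical one. Any two faces can therefore be joined by using parts of two crossings and at most $Ch$ other edges.

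On the torus, close one horizontal and one vertical crossing into winding cycles, again with at most $Ch$ edges. Adding these cycles to an edge set produces all four classes with the same odd faces.

It follows that each of the at most $Cn^4$ classes with at most two odd faces contains a set $S=S'+S''$ with the following properties. The set $S'$ consists of neutral edges from at most four strips, and $|S''|\le C\log n$. We choose these sets as functions of the set of neutral edges. By (b),
\begin{equation}\label{short}
\big|T\log Z(S)-T\log Z(S')\big|\le2|S''|\,\|J\|\le C\sqrt n\log n\qquad\text{for all }T>0 .
\end{equation}

\emph{Step 3: concentration.} Fix one of the sets $S'$, and put
\[
g(T)=T\log Z(S')-T\log Z(\emptyset).
\]
Condition on $\mathcal F$ and on all signs outside $S'$. Reversing all signs on $S'$ exchanges the two terms, so $g(T)$ has conditional mean zero. Reversing the single sign of $J_e$ changes $g(T)$ by at most $4|J_e|$. The bounded differences inequality \cite{McD} and (c) give
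\[
\Prob\big(|g(T)|>r\ \big|\ \mathcal F\big)\le2\exp\Big\{-\frac{r^2}{8\sum_{e\in S'}J_e^2}\Big\}\le2\exp\Big\{-\frac{r^2}{Cn\log n}\Big\}.
\]
For $r=C'\sqrt n\log n$ with $C'$ large, this is at most $n^{-10}$. By a union bound, with probability tending to one we have $|g(T)|\le r$ for all the sets $S'$ and all $T\in\{j/n^2:1\le j\le n^4\}$.

The derivative of $T\log Z$ with respect to $T$ is the entropy of the corresponding Gibbs measure, which lies in $[0,n^2\log2]$. Hence $|g(T)|\le r+1$ for all $0<T\le n^2$. Since $Z$ is constant on classes, \eqref{short} now gives $V\le C\sqrt n\log n/T$ in this range.

For $T>n^2$ we use $|S|\le Cn\log n$ and (b), which give
\[
\Big|\log\frac{Z(S)}{Z(\emptyset)}\Big|\le\frac{2|S|\,\|J\|}T\le C .
\]
This proves the proposition, and with it Theorem \ref{thEA}. \qed

\end{document}
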